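\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Zero-Error Non-Adaptive Concomitant Group Testing\\ with Many Semi-Defective Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In concomitant group testing, introduced by Bui and Scarlett, a population of $n$ items contains $m$ disjoint \emph{semi-defective sets}, and a test is positive exactly when it meets all of them. We study deterministic non-adaptive designs for arbitrary $m$, when the set sizes $s_1\le\dots\le s_m$ are known and within a constant factor of each other. Let $\lambda$ solve $\sum_j \e^{-\lambda s_j}=1$. If $s_m\ge2$ and $n/s_m$ exceeds a suitable power of $m$, we prove that $\Omega\big(\frac{m\e^{\lambda s_m}}{\lambda(1-\e^{-\lambda})}\log\frac{n}{s_m}\big)$ tests are necessary, and that this is tight to within a factor $O(\log m)$. It is tight to within a constant for bounded $m$ and for a class of unequal sizes. When the sizes are bounded and $n$ is polynomial in $m$, we also attain it to within a constant, using zero sets of polynomials. A second lower bound covers populations of linear size. Together these show that, for fixed $2\le a\le b$, learning a hypermatching on $n$ vertices with edge sizes in $[a,b]$ takes $\Theta(n^{1+b/a})$ deterministic non-adaptive queries. In particular, the $\Theta(n^2)$ bound of Alon et al.\ for graph matchings holds for every fixed edge size of at least two.
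\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing identifies hidden items in a large population by testing pools of items. A design is \emph{non-adaptive} if all pools are chosen before any outcome is seen, and \emph{zero-error} if the outcomes determine the hidden items in every instance. With $d$ defective items among $n$ in the standard model, such designs use roughly $d^2\log n$ tests.

Bui and Scarlett~\cite{BS} introduced \emph{concomitant group testing} (ConcGT), in which a positive outcome needs an item from each of $m$ hidden disjoint sets. For $m=2$ and set sizes at most $s$, they gave a zero-error non-adaptive design with $O(s^3\log\frac ns)$ tests. They left open how close to optimal such designs are, and what can be done without adaptivity when $m>2$.

We address both questions for sets of comparable size, with the emphasis on the case that $m$ grows with $n$. We give one lower bound that applies to all such sizes, and two designs that match it in complementary regimes.

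\subsection{Motivation}

There are three reasons to let $m$ grow.
\begin{itemize}
\item In the applications proposed in~\cite{BS}, $m$ counts the ingredients of a reaction or the clauses of a classification rule. Each of these may have only a few interchangeable options, so $m$ can be much larger than the set sizes.
\item For the randomized designs of~\cite{BS} with $m=2$, knowing the sizes only to within a constant factor changes only the constants. For zero-error designs with large $m$, we will see that this factor enters the \emph{exponent} of $m$.
\item With many small sets, ConcGT is the hypergraph form of the hidden matching problem~\cite{ABKRS}, which arose in genome sequencing.
\end{itemize}

\subsection{Problem formulation}
\label{sub:prob}

\begin{problem} (Zero-error non-adaptive ConcGT)
We are given $m\ge2$, sizes $1\le s_1\le\dots\le s_m$, and $n\ge ms_m$. An instance is an unordered family of disjoint sets $S_1,\dots,S_m\subseteq[n]$ with $|S_j|=s_j$. A test is a subset of $[n]$, and it is positive if and only if it meets every $S_j$. We seek the least size $t^*$ of a collection of tests on which distinct instances have distinct outcome vectors.
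\end{problem}

Logarithms are natural. We write $s=s_m$, $K=\sum_js_j$ and $\ell=\log(n/s)$, and we assume throughout that $s\le\rho s_1$ for a constant $\rho\ge1$. Define $\lambda>0$, $p$ and $\Psi$ by
\begin{equation}
\sum_{j=1}^m\e^{-\lambda s_j}=1,\qquad p=1-\e^{-\lambda},\qquad \Psi=\frac{m\,\e^{\lambda s}}{\lambda p}.
\label{eq:lambda}
\end{equation}
Thus a pool that includes each item independently with probability $p$ misses one semi-defective set on average. Comparing the sum in \eqref{eq:lambda} with its largest and smallest terms gives
\begin{equation}
\lambda s_1\le\log m\le\lambda s\le\rho\log m.
\label{eq:range}
\end{equation}

\textbf{Lower bound:} Counting instances forces at most $O(K\log n)$ tests. The following much larger bound is proved in Section~\ref{sub:lb:general}.

\begin{theorem}
For every $\rho\ge1$ there are constants $c,C_0>0$ such that, if $2\le s\le\rho s_1$ and $n\ge m^{C_0}s$, then
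\begin{equation}
t^*\ge c\,\Psi\log\frac ns.
\end{equation}
\label{thm:lower}
\end{theorem}

The excluded case $s=1$ is standard group testing with the pools complemented.

\subsection{Related work}

{\bf Summary of criteria.} All of our results concern exact recovery, with zero error, in a single stage. As in~\cite{BS}, a design is called deterministic even if its existence is proved by a probabilistic argument. We distinguish bounds that are tight to within logarithmic factors from \emph{order-optimal} bounds, which are tight to within a constant.

{\bf Overview of literature.} For standard group testing with $2\le d\le\sqrt n$, the optimal number of tests lies between $\Omega(d^2\log n/\log d)$~\cite{DR,Furedi} and $O(d^2\log n)$. When $d$ is a power of $n$, the Reed--Solomon design of Kautz and Singleton~\cite{KS} attains the lower bound. For more general cover-free families, see~\cite{SWZ,DVMT}.

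When $m=2$ and one set is a singleton, ConcGT is the problem of learning a hidden star. Alon and Asodi~\cite{AA} showed that a star with $s\le\sqrt n$ edges takes $s^3$ non-adaptive queries, up to polylogarithmic factors. The cubic dependence in~\cite{BS} is therefore unavoidable if only upper bounds on the sizes are known, which is why we consider comparable sizes.

Our order-optimal design for small sets draws on extremal graph theory. An $m\times m$ binary matrix in which any $s$ columns share ones in a bounded number of rows has $O(m^{2-1/s})$ ones~\cite{KST}. The Zarankiewicz problem asks when this is attained. Constructions include norm graphs~\cite{KRS} and the random algebraic method of Bukh~\cite{Bukh15}, developed further in~\cite{Conlon,Bukh24}.

\subsection{Connection to learning a hidden hypermatching}
\label{sub:matching}

Let $Q_i$ denote the \emph{complement} of the $i$th test. The test is negative exactly when $Q_i$ contains some $S_j$. Hence $Q_i$ is an edge-detecting query to the hypergraph with the disjoint edges $S_1,\dots,S_m$, that is, to a \emph{hypermatching}. We use this notation throughout.

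For graph matchings on $n$ vertices, Alon, Beigel, Kasif, Rudich and Sudakov~\cite{ABKRS} proved that the optimal number of deterministic non-adaptive queries is between $0.32\binom n2$ and $(\frac12+o(1))\binom n2$. There the order of the upper bound is trivial, since one can query every pair. For edges of size at most a fixed $b$, the trivial bound is $O(n^b)$, and designs for general hypergraphs with $m$ edges use $O(m^{b+1}\log n)$ queries~\cite{ABM}.

Balkanski, Hanguir and Wang~\cite{BHW} studied hypermatchings with larger edges. Their sampling subroutine, run in a single round, is a randomized design with $O(n^{1+\rho}\log^2n)$ queries for edge sizes of at least two within a ratio $\rho$. They also showed that polynomially many non-adaptive queries do not suffice if the sizes are unrestricted. We are not aware of earlier order-optimal zero-error bounds for uniform hypermatchings with many edges of size greater than two.

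\subsection{Contributions}

Our first design applies to sets of any size. Its analysis, in Section~\ref{sub:ub:general}, involves the quantity
\begin{equation}
\Gamma=\frac1m\sum_{j=1}^m\frac{\lambda s_j}{1+(\lambda s_j-\log m)_+},
\end{equation}
where $y_+=\max\{y,0\}$. By \eqref{eq:range}, every summand lies between $(\log2)/\rho$ and $\max\{1,\log m\}$.

\begin{theorem} (Arbitrary set sizes)
If $s\le\rho s_1$, then $t^*=O\big(\Gamma\Psi\log\frac ns\big)$, with a constant depending only on $\rho$.
\label{thm:general}
\end{theorem}

Thus Theorem~\ref{thm:lower} is always tight to within $O(\log m)$. It is order-optimal if $m$ is bounded. It is also order-optimal if, for a fixed $\epsilon>0$, all but $O(m/\log m)$ of the indices satisfy $\lambda s_j\ge(1+\epsilon)\log m$. In both cases $n$ may be arbitrarily large.

Equal sizes give $\Gamma=\log m$, the worst possible order. Our main result removes this loss for all bounded sizes when $n$ is polynomial in $m$, and extends the lower bound to smaller populations. It is proved in Sections~\ref{sub:lb:bounded} and~\ref{sub:ub:alg}.

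\begin{theorem} (Bounded set sizes)
Fix integers $b,\kappa\ge2$. Suppose that $2\le s\le b$ and $n\le m^\kappa$, with $m$ sufficiently large. Then, with constants depending only on $b$ and $\kappa$:
\begin{itemize}
\item[(i)] There is a design with $O(m\e^{\lambda s})$ tests that can be constructed and decoded in deterministic time $n^{O(1)}$.
\item[(ii)] We have $t^*=\Omega(m\e^{\lambda s})$ if $n\ge m^2$, and also if $s_1=\dots=s_{m-1}\ge2$ and $n\ge16b^2m$.
\end{itemize}
\label{thm:bounded}
\end{theorem}

In this regime $m\e^{\lambda s}=\Theta(\Psi\log n)$. If $m_k$ of the sets have size $k$, then $m_k\e^{-\lambda k}$ is at most $1$ for every $k$ and at least $1/b$ for some $k$. Under the conditions of part (ii), the optimal number of tests is therefore
\begin{equation}
t^*=\Theta\Big(m\cdot\max_k m_k^{\,s/k}\Big).
\end{equation}

The designs do not need the exact sizes or the exact number of sets. Appendix~\ref{app:interval} uses this to obtain the following.

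\begin{corollary} (Hypermatchings)
Fix integers $2\le a\le b$ and $\epsilon>0$, and let $n^\epsilon\le m\le n/a$. Learning a hypermatching on $n$ vertices with at most $m$ edges, all of size between $a$ and $b$, takes $\Theta(m^{1+b/a})$ deterministic non-adaptive queries. In particular, the class of all $s$-uniform hypermatchings takes $\Theta(n^2)$ queries for every fixed $s\ge2$.
\label{cor:matching}
\end{corollary}

Our last result, proved in Section~\ref{sub:lb:zar}, shows that the link with the Zarankiewicz problem is unavoidable.

\begin{theorem} (Structure of order-optimal designs)
Fix $s\ge2$ and $C\ge1$. Let all sets have size $s$, let $n\ge m^3$, and let $m$ be sufficiently large. From any zero-error design with at most $Cm^2$ tests one can extract an $m\times m$ binary matrix with $\Omega(m^{2-1/s})$ ones in which any $s$ columns share ones in fewer than $324C$ rows. The implied constant depends on $s$ and $C$.
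\label{thm:zar}
\end{theorem}

In the constructions known to us~\cite{KRS,Bukh24}, the permitted number of shared rows is at least exponential in $s$. A version of Theorem~\ref{thm:bounded}(i) with a constant subexponential in $s$ would improve on them.

\subsection{Comparisons}

Table~\ref{tbl:cmp} lists some special cases. For two sets of comparable size, the bound of~\cite{BS} can be reduced by a factor of order $s$ and no further. For $m$ sets of equal size, the cost is $K^2\log(n/s)$ up to factors of $\log m$, however the $K$ semi-defective items are divided between $m$ and $s$. For fixed sizes, Theorem~\ref{thm:general} already has the right exponent, and Theorem~\ref{thm:bounded} removes the remaining factor $\log n$.

A gap of $\log m$ remains for equal sizes when both $m$ and $s$ grow, or when $m$ grows and $n$ is superpolynomial in $m$. We do not close it.

\begin{table}[t]
\centering
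\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Semi-defective sets & Population & Source & No.\ of tests\\
\hline
$m=2$, sizes at most $s$ & & Bui and Scarlett~\cite{BS} & $O\big(s^3\log\frac ns\big)$\\
\hline
$m$ fixed, comparable sizes & $n\ge m^{C_0}s$ & \textbf{Theorems~\ref{thm:lower},~\ref{thm:general}} & $\Theta\big(s^2\log\frac ns\big)$\\
\hline
$m$ sets of size $s$ & $n\ge m^{C_0}s$ & \textbf{Theorems~\ref{thm:lower},~\ref{thm:general}} & $\Omega(m^2G)$ and $O(m^2G\log m)$\\
\hline
$\lceil m^{2/3}\rceil$ of size $s/2$, the rest of size $s$ & $n\ge m^{C_0}s$ & \textbf{Theorems~\ref{thm:lower},~\ref{thm:general}} & $\Theta(m^{7/3}G)$\\
\hline
Sizes at most a fixed $b$ & & General hypergraphs~\cite{ABM} & $O(m^{b+1}\log n)$\\
\hline
At most $m$ sets, sizes in a fixed $[a,b]$ & $n^\epsilon\le m\le n/a$ & \textbf{Corollary~\ref{cor:matching}} & $\Theta(m^{1+b/a})$\\
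\hline
\end{tabular}
\caption{Zero-error non-adaptive bounds. Here $s\ge2$, $a\ge2$, and $G=\frac{s^2\log(n/s)}{\log m\,\cdot\,\min\{s,\log m\}}$.}
\label{tbl:cmp}
\end{table}

\subsection{Overview of Techniques}

Each lower bound builds two instances that differ in one item, in two steps:
\begin{itemize}
\item[(i)] Choose the set in which they differ, and about half of the other sets, at random. Only a few \emph{live} tests can still separate the two instances. Averaging steps of this kind are standard for cover-free families~\cite{SWZ,DVMT}.
\item[(ii)] Choose the remaining sets so that every live test is negative in both instances.
\end{itemize}
For large $n$, step (ii) adapts the own-subset argument for cover-free families~\cite{EFF,Furedi}, with weights that account for pools of different sizes. For small $n$, the difficulty is to keep the chosen sets disjoint. We handle it by extending a packing lemma of~\cite{ABKRS} from pairs to larger sets.

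The designs ensure that no set can cancel too many live tests. For bounded sizes we give each item a polynomial, following~\cite{Bukh15}, and omit the item from the tests at which its polynomial vanishes. B\'ezout's inequality then bounds by a constant the intersections that a union bound over independent entries would only bound by about $\log n$.

\section{Lower Bounds}
\label{sec:lb}

Fix a design with $t$ tests, and assume that $s\ge2$ and $n\ge16\rho ms$. A test with $Q_i=\emptyset$ is always positive, so we discard such tests.

\textbf{Notation:} For the $i$th test, put
\begin{equation}
u_i=\frac{|Q_i|}n,\qquad \theta_i=u_i^s\,\e^{\lambda s},\qquad F_i=u_i^s(1-u_i)\exp\big(-\theta_i^{1/\rho}/8\big).
\end{equation}
Let $I=\{1,\dots,\lceil m/2\rceil-1\}$ and $J=\{\lceil m/2\rceil,\dots,m-1\}$, so that $|J|\ge m/3$.

\textbf{Random partial instance:} Choose uniformly at random pairwise disjoint sets $\{x\}$, $\{x'\}$, $A$ and $B_j$ $(j\in I)$, with $|A|=s-1$ and $|B_j|=s_j$. Call test $i$ \emph{live} if $Q_i$ contains $A$, contains exactly one of $x$ and $x'$, and contains no $B_j$ with $j\in I$. Let $U$ be the set of live tests.

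A \emph{completion} is a choice of sets $B_j$ $(j\in J)$ of sizes $s_j$, disjoint from each other and from the sets above, such that every $Q_i$ with $i\in U$ contains one of them. If a completion exists, then the design does not separate
\begin{equation}
\{B_1,\dots,B_{m-1},A\cup\{x\}\}\quad\text{from}\quad\{B_1,\dots,B_{m-1},A\cup\{x'\}\}.
\end{equation}
Indeed, if $Q_i$ contains some $B_j$, both outcomes are negative. Otherwise $i$ is not live, so $Q_i$ contains both or neither of $A\cup\{x\}$ and $A\cup\{x'\}$.

The two instances use $K+1$ items in total. Hence any set of more than $2K$ items has room for one more $B_j$ at every point of the construction.

\begin{lemma}
For every test $i$, we have $\Pr[i\in U]\le6F_i$.
\label{lem:live}
\end{lemma}

\begin{proof}
We drop the index $i$ and write $z=|Q|$. The event that $A\cup\{x'\}\subseteq Q$ and $x\notin Q$ has probability at most $u^s\frac{n-z}{n-s}\le2u^s(1-u)$. The same holds with $x$ and $x'$ exchanged. If $\theta\le1$ or $m=2$, then $\theta^{1/\rho}\le2$ by \eqref{eq:range}, and the claim follows from $4\e^{1/4}\le6$.

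Now let $\theta>1$ and $m\ge3$, and condition on either of the two events. Put $\tilde u=\frac{z-2s}{n-2s}$. We have $u>\e^{-\lambda}$ and $s(\e^\lambda-1)\le\rho(\e^{\lambda s_1}-1)\le\rho m$. Therefore
\begin{equation}
1-\frac{\tilde u}u=\frac{2s}{n-2s}\cdot\frac{1-u}u\le\frac{4s(\e^\lambda-1)}n\le\frac1{4s}.
\end{equation}
So each $B_j$ lies in $Q$ with conditional probability at least
\begin{equation}
\tilde u^{s_j}\ge\tfrac12u^{s_j}=\tfrac12\e^{-\lambda s_j}\theta^{s_j/s}\ge\tfrac12\e^{-\lambda s_j}\theta^{1/\rho}.
\end{equation}
The set $I$ indexes the largest terms of \eqref{eq:lambda} and $|I|\ge m/4$, so $\sum_{j\in I}\e^{-\lambda s_j}\ge1/4$.

Sampling without replacement is negatively associated~\cite{JP}: for non-negative non-increasing functions of disjoint groups of draws, the expectation of the product is at most the product of the expectations. We apply this to the indicators of membership in $Q$. The conditional probability that no $B_j$ lies in $Q$ is then at most $\exp(-\theta^{1/\rho}/8)$.
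\end{proof}

\subsection{Arbitrary set sizes}
\label{sub:lb:general}

Here we prove Theorem~\ref{thm:lower}. Suppose that $t\le c\Psi\ell$ and $\ell\ge C_0\log m$, where $c\le1$ is small and $C_0\ge6$ is large in terms of $\rho$. In particular, $n\ge16\rho ms$. We find a completion.

\subsubsection{Costs}
Give test $i$ a weight $w_i$ and a cost $c_i$, and fix a budget $D$:
\begin{equation}
w_i=\frac1m\,u_i^{s-1}\exp\big(-\theta_i^{1/\rho}/8\big),\qquad c_i=\log\frac1{w_i},\qquad D=\frac{s\ell}{16}.
\end{equation}
Since $s\log(1/u_i)=\lambda s-\log\theta_i$ and $\lambda s\ge\log m\ge\log2$, we have
\begin{equation}
\log2\le c_i\le2\lambda s+|\log\theta_i|+\theta_i^{1/\rho},\qquad
1-u_i\le\min\Big\{1,\log\frac1{u_i}\Big\}\le2p\,(1+2|\log\theta_i|).
\end{equation}
The last step uses $\min\{1,\lambda\}\le2p$. The function $\theta(1+|\log\theta|+\theta^{1/\rho})^2\exp(-\theta^{1/\rho}/8)$ is bounded on $(0,\infty)$. Hence $F_ic_i\le C_1\lambda sp\,\e^{-\lambda s}=C_1ms/\Psi$ for a constant $C_1=C_1(\rho)$, and
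\begin{equation}
\sum_iF_ic_i\le16C_1c\,mD.
\label{eq:totalcost}
\end{equation}

\subsubsection{A good partial instance}
Let $W\supseteq U$ be the set of tests for which $Q_i$ contains exactly one of $x$ and $x'$. For a set $V$ of tests, put $Q_V=\bigcap_{i\in V}Q_i$, with $Q_\emptyset=[n]$. We claim that the following hold together with positive probability:
\begin{itemize}
\item[(a)] $\sum_{i\in U}c_i\le|J|D$.
\item[(b)] $\sum_{i\in W}w_i\le D$.
\item[(c)] Every live test has cost at most $D$.
\item[(d)] If $V\subseteq W$ has total cost at most $2D$ and $A\subseteq Q_V$, then $|Q_V|>2K$.
\end{itemize}

By Lemma~\ref{lem:live}, the sum in (a) has mean at most $6\sum_iF_ic_i$. Since $\Pr[i\in W]\le4u_i(1-u_i)$, the sum in (b) has mean at most $\frac4m\sum_iF_i$. By \eqref{eq:totalcost} and Markov's inequality, each of (a) and (b) fails with probability at most $1/8$ when $c$ is small.

A test of cost greater than $D$ has $F_i\le mw_i\le m\e^{-D}$. Also $1/\lambda\le s/\log2$ and $1/p\le1+1/\lambda\le2s$, so $\Psi\le3m^{1+\rho}s^2$. Thus (c) fails with probability at most $18m^{2+\rho}s^2\ell\,\e^{-s\ell/16}$. For large $C_0$ we have $m^{2+\rho}\le\e^{s\ell/32}$, $s^2\ell\le(s\ell)^2$ and $s\ell\ge C_0$, so this probability is at most $1/8$.

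For (d), condition on a pair $(x,x')$ satisfying (b). This determines $W$, and $A$ is a uniform $(s-1)$-subset of the other $n-2$ items. The number of sets $V\subseteq W$ of total cost at most $2D$ is at most
\begin{equation}
\e^{2D}\sum_{V\subseteq W}\prod_{i\in V}w_i=\e^{2D}\prod_{i\in W}(1+w_i)\le\e^{3D}.
\end{equation}
We have $\log\frac n{4K}\ge\ell-3\log m\ge\ell/2$ and $s-1\ge s/2$. A fixed set of at most $2K$ items therefore contains $A$ with probability at most $(4K/n)^{s-1}\le\e^{-4D}$. So (d) fails with conditional probability at most $\e^{-D}\le1/8$, and the claim follows.

\subsubsection{Completion}
Fix a partial instance satisfying (a)--(d). Distribute the live tests among groups $V_j$ $(j\in J)$, always adding the next test to a group of least total cost. By (a), that group has cost at most $D$ beforehand. By (c), every group ends with cost at most $2D$. Each $Q_{V_j}$ contains $A$, so (d) gives $|Q_{V_j}|>2K$. Choosing disjoint sets $B_j\subseteq Q_{V_j}$ one at a time gives a completion. This proves Theorem~\ref{thm:lower}.

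\subsection{Bounded set sizes}
\label{sub:lb:bounded}

We now prove Theorem~\ref{thm:bounded}(ii). When $n$ is linear in $m$, the sets $Q_i$ of the live tests are typically much smaller than $K$, so the greedy choice above may run out of items. The following lemma, proved in Appendix~\ref{app:packing}, replaces it. The case $k=2$ is due to Alon et al.~\cite{ABKRS}, with a better constant.

\begin{lemma}
Let $k\ge2$, $\beta=k/(k-1)$ and $\delta=(40k)^{-k-1}$. Suppose that $R_1,\dots,R_L$ are nonempty finite sets with $\sum_i|R_i|^{-\beta}\le\delta$. Then there are at most $L$ pairwise disjoint $k$-subsets of $\bigcup_iR_i$ such that every $R_i$ contains one of them.
\label{lem:packing}
\end{lemma}

Take $\rho=b$ and $k=\max\{2,s_{m-1}\}$, so that $\beta\le2\le s$. In this subsection, implied constants depend only on $b$. Either hypothesis of Theorem~\ref{thm:bounded}(ii) gives $n\ge16\rho ms$ for large $m$, as well as
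\begin{equation}
(n\e^{-\lambda})^\beta\ge m.
\label{eq:room}
\end{equation}
In the first case \eqref{eq:room} holds because $\e^\lambda\le m$ and $n\ge m^2$. In the second it holds because $k=s_1$, $\e^\lambda\le m^{1/k}$ and $n\ge m$.

Suppose that $t\le cm\e^{\lambda s}$. By \eqref{eq:room} and $\beta\le s$, we also have $t\le cn^s$. Since $|Q_i|=n\e^{-\lambda}\theta_i^{1/s}$, Lemma~\ref{lem:live} gives
\begin{align}
\E|U|&\le6\e^{-\lambda s}\sum_i\theta_i\exp\big(-\theta_i^{1/\rho}/8\big)=O(cm),\\
\E\sum_{i\in U}|Q_i|^{-\beta}&\le6\e^{-\lambda s}(n\e^{-\lambda})^{-\beta}\sum_i\theta_i^{1-\beta/s}\exp\big(-\theta_i^{1/\rho}/8\big)=O(c).
\end{align}

Let $R_i$ consist of the items of $Q_i$ that the partial instance does not use. We claim that
\begin{equation}
\Pr\big[i\in U\text{ and }|R_i|<|Q_i|/4\big]=O(n^{-s}).
\label{eq:shrunk}
\end{equation}
Write $z=|Q_i|$. If $z<4s$, this follows from Lemma~\ref{lem:live}. Otherwise, condition on $Q_i$ containing $A$ and exactly one of $x,x'$, which has probability at most $4(z/n)^s$. For $|R_i|<z/4$ to hold, the union $\bigcup_{j\in I}B_j$ must contain at least $z/2$ items of $Q_i$. This union is a uniform subset occupying at most $1/8$ of the remaining items, so the conditional probability is at most $2^z8^{-z/2}=2^{-z/2}$. Since $z^s2^{-z/2}$ is bounded, \eqref{eq:shrunk} follows. Summed over all tests, it is $O(c)$.

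For small $c$, Markov's inequality now gives a partial instance in which $|U|\le|J|$, every live test has $|R_i|\ge|Q_i|/4$, and $\sum_{i\in U}|R_i|^{-\beta}\le\delta$. Apply Lemma~\ref{lem:packing} to $(R_i)_{i\in U}$. Assign the resulting $k$-sets to distinct indices $j\in J$, and shrink each to size $s_j\le k$. Choose any remaining $B_j$ from the unused items. This is a completion, which proves Theorem~\ref{thm:bounded}(ii).

\subsection{Structure of order-optimal designs}
\label{sub:lb:zar}

We prove Theorem~\ref{thm:zar}. Here $\rho=1$ and $\theta_i=mu_i^s$, so Lemma~\ref{lem:live} gives $\Pr[i\in U]\le6\theta_i\e^{-\theta_i/8}/m\le18/m$. Put $\eta=1/(216C)$.

The expected number of live tests is at most $18Cm$. The expected number with $\theta_i\le\eta$ is at most $m/36$. The expected number with $|Q_i|\le2K$ is at most $6Cm^2(2s/m^2)^s=o(1)$. By Markov's inequality, we can fix a partial instance with at most $54Cm$ live tests, of which at most $m/12$ have $\theta_i\le\eta$ and none has $|Q_i|\le2K$.

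As long as some $s$-set of unused items lies in $Q_i$ for at least $324C$ of the remaining live tests, take it as the next $B_j$ and delete those tests. This stops after at most $m/6$ steps, leaving at least $m/6$ indices of $J$. More than $m/6$ live tests must remain, since otherwise one further set for each of them would give a completion.

Select $\lceil m/12\rceil$ remaining tests with $\theta_i>\eta$. For large $m$, each of their sets $Q_i$ contains at least $\frac n2(\eta/m)^{1/s}$ unused items. By averaging, some $m$ unused items have at least $\frac1{24}\eta^{1/s}m^{2-1/s}$ incidences with these sets. Take these items as columns and these sets as rows, and pad with zero rows. By the stopping rule, any $s$ columns share ones in fewer than $324C$ rows.

\section{Deterministic Designs}
\label{sec:ub}

Both designs handle more than the instances of Problem~1. Call a family of disjoint subsets of $[n]$ \emph{admissible} if its members can be assigned distinct indices $j\in[m]$ so that the member with index $j$ has size between $s_j$ and $s$. Not all indices need be used. We separate all admissible families.

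\subsection{Design for arbitrary set sizes}
\label{sub:ub:general}

Here we prove Theorem~\ref{thm:general}. The design has independent entries. To obtain the factor $\Gamma$, the analysis gives each semi-defective set its own quota of tests that it may miss.

\subsubsection{Encoding procedure}
For a large constant $C_2=C_2(\rho)$, put
\begin{equation}
\lambda'=\lambda+\frac{14}{s_1},\qquad
\alpha=p\,\e^{-\lambda s-15\rho},\qquad
L=\Big\lceil\frac{C_2\Gamma m\ell}\lambda\Big\rceil,\qquad
t=\Big\lceil\frac{8L}\alpha\Big\rceil.
\end{equation}
Place each item in each of $t$ tests independently with probability $1-\e^{-\lambda'}\ge p$.

Write $\pi_j=\e^{-\lambda s_j}$, $b_j=\lceil\max\{s_j/2,\,s_j-1/\lambda\}\rceil$ and $h=\lceil s_1/2\rceil$. Then
\begin{equation}
\e^{-\lambda'b_j}\le\e^{-6}\pi_j,\qquad \e^{-\lambda'h}\le\e^{-7-\lambda s/(2\rho)}.
\label{eq:miss}
\end{equation}
A \emph{core} is a list of disjoint sets $A,X,H_1,\dots,H_g$ with $|A|\le s$, $|X|\le1$, $g\le\lambda s$ and $|H_i|=h$. A test \emph{fits} the core if it avoids $A$, contains $X$, and meets every $H_i$. We will show that the design has the following property with positive probability:
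\begin{itemize}
\item[$(*)$] For every core, every $J'\subseteq[m]$, and all disjoint sets $B_j$ $(j\in J')$ of sizes $b_j$ outside the core, some test fits the core and meets every $B_j$.
\end{itemize}

\subsubsection{Correctness}
We first check that $(*)$ suffices. Let $\cS\ne\cS'$ be admissible. Take a smallest set $A$ belonging to exactly one of them, say to $\cS$. If $S\in\cS'$ meets $A$, then $S\notin\cS$, so $|S|\ge|A|$ and $S\not\subseteq A$. The members $S$ of $\cS'$ fall into three classes:
\begin{itemize}
\item If $|S\cap A|>|S|/2$, then $S$ contains more than half of $A$. There is at most one such $S$. Let $X$ consist of one item of $S\setminus A$, or be empty if there is no such $S$.
\item At most $\lambda s$ members have $1/\lambda<|S\cap A|\le|S|/2$. For each, choose an $h$-set $H_i\subseteq S\setminus A$.
\item Every other member, with index $j$ say, has $|S\setminus A|\ge b_j$. Choose a $b_j$-set $B_j\subseteq S\setminus A$.
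\end{itemize}
The test given by $(*)$ is negative for $\cS$ and positive for $\cS'$.

To prove $(*)$, fix a core. By \eqref{eq:miss},
\begin{equation}
(1-\e^{-\lambda'h})^g\ge\exp\big(-2\e^{-7}\lambda s\,\e^{-\lambda s/(2\rho)}\big)\ge\e^{-\rho}.
\end{equation}
A test therefore fits with probability at least $\e^{-\lambda's}p\,\e^{-\rho}\ge\alpha$. By the Chernoff bound, at least $L$ tests fit, except with probability at most $\e^{-L}$. Condition on the placements of the core items, and keep the first $L$ tests that fit.

For a $b_j$-set $B$ outside the core, let $Y(B)$ count the kept tests that miss $B$. This is a binomial variable with mean at most $\e^{-6}\pi_jL$, and disjoint sets give independent variables. Define the quotas $k_j$ by
\begin{equation}
\gamma_j=2+(\lambda s_j-\log m)_+,\qquad
k_j=\Big\lceil\Big(\frac1m+\pi_j\Big)\frac L8+\frac{3s\ell}{\gamma_j}\Big\rceil.
\end{equation}
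Since $\ell\ge\log m\ge\lambda$ and $\Gamma\ge(\log2)/\rho$, taking $C_2$ large gives
\begin{equation}
\sum_jk_j\le\frac L4+m+\frac{3\rho\Gamma m\ell}\lambda\le\frac L2.
\label{eq:quota}
\end{equation}
For an integer $k\ge k_j$, we have
\begin{equation}
\Pr[Y(B)\ge k]\le\Big(\frac{\e^{-5}\pi_jL}k\Big)^k\le\big(8\e^{-5}\min\{1,m\pi_j\}\big)^k\le\e^{-\gamma_jk}.
\end{equation}
There are at most $(\e n/s)^s\le\e^{3s\ell}$ sets of size at most $s$. Hence, for every integer $y\ge1$, the sum of $\Pr[Y(B)\ge k_j+y]$ over all such $b_j$-sets $B$ is at most $\e^{-2y}$.

If $(*)$ fails for this core, then $\sum_{j\in J'}Y(B_j)\ge L$ for some disjoint sets $B_j$. Put $y_j=(Y(B_j)-k_j)_+$ for $j\in J'$, and $y_j=0$ otherwise. By \eqref{eq:quota}, $\sum_jy_j\ge L/2$. For a fixed vector $(y_j)$, we take a union bound over only those sets $B_j$ with $y_j\ge1$. By independence, the vector occurs with probability at most $\e^{-2\sum_jy_j}$. Summing over all such vectors gives at most
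\begin{equation}
\e^{-L/2}\Big(\sum_{y\ge0}\e^{-y}\Big)^m\le2^m\e^{-L/2}.
\end{equation}

There are at most $\exp(3s\ell(\lambda s+2))$ cores. By \eqref{eq:range}, $\lambda s(\lambda s+2)=O(m)$, so this number is $\exp(O(m\ell/\lambda))$. Multiplying it by $\e^{-L}+2^m\e^{-L/2}$ gives less than $1$ when $C_2$ is large. Hence a design with property $(*)$ exists.

\subsubsection{Complexity}
The number of tests is $O(L/\alpha)=O(\Gamma\Psi\ell)$, which proves Theorem~\ref{thm:general}. Decoding is by exhaustive search, and we make no claim about its efficiency.

\subsection{Algebraic design for bounded set sizes}
\label{sub:ub:alg}

We now prove Theorem~\ref{thm:bounded}(i). For $H\subseteq[n]$, let $N(H)$ be the number of tests $i$ with $H\subseteq Q_i$. The following lemma is proved in Appendix~\ref{app:poly}. Its key feature is that the upper bound has no logarithmic loss even when $t/q^h$ is close to $1$.

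\begin{lemma}
For every integer $R\ge1$ there are integers $C$ and $q_0$ with the following property. Let $q\ge q_0$ be prime, let $n\le q^R$, and let $t=\tau q^r$ for integers $1\le r\le R$ and $1\le\tau\le q$. Then one can construct $Q_1,\dots,Q_t\subseteq[n]$ in deterministic time $q^{O(1)}$ such that every set $H$ of $h\ge1$ items satisfies
\begin{equation}
N(H)\le C\max\Big\{1,\frac t{q^h}\Big\},\qquad\text{and}\qquad N(H)\ge\frac t{2q^h}\ \text{ if }h<r.
\end{equation}
\label{lem:poly}
\end{lemma}

\subsubsection{Encoding procedure}
Let $C$ be the constant of Lemma~\ref{lem:poly} for $R=\max\{2b+2,b\kappa\}$, and put $M=4C(b+2)$. Choose a prime $q\in[M\e^\lambda,2M\e^\lambda]$, and set
\begin{equation}
t_0=2Mmq^s,\qquad r=\lfloor\log_qt_0\rfloor,\qquad\tau=\lceil t_0/q^r\rceil,\qquad t=\tau q^r\in[t_0,2t_0].
\end{equation}
By \eqref{eq:range}, $m\le q^b$ and $q\le2Mm$. Also $2M\le q^2$. Hence $s+1\le r\le2b+2$ and $n\le q^{b\kappa}$, while $q\ge q_0$ for large $m$. We use the complements of the sets in Lemma~\ref{lem:poly} as the tests.

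\begin{algorithm}
\caption{Decoder for semi-defective sets of bounded size.}
\label{alg:decode}
\noindent\textbf{Input:} The tests, their outcomes, and the size bound $s$.\\
\textbf{Output:} The semi-defective sets.
\begin{algorithmic}[1]
\State List every $A\subseteq[n]$ with $1\le|A|\le s$ that meets all positive tests.
\State Return the listed sets that are minimal under inclusion.
\end{algorithmic}
\end{algorithm}

\subsubsection{Decoding and correctness}
We decode with Algorithm~\ref{alg:decode}. Let $\cS$ be the hidden admissible family. Any set containing a member of $\cS$ meets all positive tests. It remains to show that a set $A$ with $1\le|A|\le s$ that contains no member of $\cS$ is not listed.

Put $L_A=t/q^{|A|}\ge Mm$. Since $|A|<r$, we have $N(A)\ge L_A/2$. At most $b$ members $S$ of $\cS$ meet $A$, and each has $q^{-|S\setminus A|}\le1/q\le1/M$. A member with index $j$ that is disjoint from $A$ has $q^{-|S\setminus A|}\le\e^{-\lambda s_j}/M$. By Lemma~\ref{lem:poly} and \eqref{eq:lambda},
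\begin{equation}
\sum_{S\in\cS}N(A\cup S)\le C\sum_{S\in\cS}\big(1+L_Aq^{-|S\setminus A|}\big)\le Cm+\frac{C(b+1)L_A}M\le\frac{L_A}4<N(A).
\end{equation}
Some $Q_i$ therefore contains $A$ and no member of $\cS$. The corresponding test is positive and avoids $A$, as required.

\subsubsection{Complexity}
The number of tests is at most $4Mm(2M\e^\lambda)^s=O(m\e^{\lambda s})$. The construction takes time $q^{O(1)}=n^{O(1)}$, and Algorithm~\ref{alg:decode} takes time $O(n^st)$. This proves Theorem~\ref{thm:bounded}(i).

\section{Conclusion}

For known comparable sizes and a sufficiently large population, we have determined the cost of zero-error non-adaptive ConcGT to within $O(\log m)$, in terms of the root of \eqref{eq:lambda}. The bounds are order-optimal when $\Gamma$ is bounded, and when the sizes are bounded and $n$ is polynomial in $m$. The main open case is that of many large sets of equal size. If $m$ and $s$ are both powers of $n$ in the range of Theorem~\ref{thm:lower}, our bounds are $\Omega(K^2/\log n)$ and $O(K^2)$. It would also be useful to have a version of the algebraic design with practical constants and faster decoding.

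\appendices

\section{Proof of Lemma~\ref{lem:packing}}
\label{app:packing}

We use induction on $L$, the case $L=0$ being trivial. Put $\Phi=\sum_i|R_i|^{-\beta}\le\delta$. Since $1<\beta\le2$, every $R_i$ has size at least $\delta^{-1/2}\ge4k$.

Given a $k$-set $B$, delete the sets that contain $B$, and remove the elements of $B$ from the others. It suffices to find $B$ for which at least one set is deleted and $\Phi$ does not increase, since the induction hypothesis then applies to what remains.

Removing $y\le k$ elements from $R_i$ increases $|R_i|^{-\beta}$ by at most $y\beta(|R_i|-k)^{-\beta-1}\le5y|R_i|^{-\beta-1}$. Define
\begin{equation}
d(v)=\sum_{i:\,v\in R_i}|R_i|^{-\beta-1},\qquad\text{so that}\qquad\sum_vd(v)=\Phi.
\end{equation}
It is then enough to find a $k$-set $B\subseteq\bigcup_iR_i$ with
\begin{equation}
\sum_{i:\,B\subseteq R_i}|R_i|^{-\beta}\ge5\sum_{v\in B}d(v).
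\label{eq:gain}
\end{equation}
The right-hand side is positive, so such a $B$ lies in some $R_i$.

If some $R_i$ has $k$ elements with $d(v)\le|R_i|^{-\beta}/(5k)$, these elements satisfy \eqref{eq:gain}. Suppose that there is no such $R_i$. For each power of two $z$, put
\begin{equation}
V_z=\Big\{v:d(v)>\frac{z^{-\beta}}{5k}\Big\},\qquad\Phi_z=\sum_{i:\,z/2<|R_i|\le z}|R_i|^{-\beta}.
\end{equation}
Every set counted in $\Phi_z$ has at least $|R_i|-k$ elements in $V_z$. Summing a geometric series for each $v$ gives
\begin{equation}
\sum_z|V_z|z^{-\beta}\le\sum_v10k\,d(v)=10k\sum_z\Phi_z.
\end{equation}
So there is a $z$ with $\Phi_z>0$ and $|V_z|\le10k\Phi_zz^\beta$.

Let $B$ be a uniform $k$-subset of this $V_z$. It lies in a given set counted in $\Phi_z$ with probability at least $\big((|R_i|-2k)/|V_z|\big)^k\ge\big(z/(4|V_z|)\big)^k$. Since $\beta(k-1)=k$ and $\Phi_z\le1$, the left-hand side of \eqref{eq:gain} has mean at least
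\begin{equation}
\frac{\Phi_zz^k}{4^k|V_z|^k}\ge\frac{\Phi_z^{2-k}}{4^k(10k)^{k-1}|V_z|}\ge\frac1{(40k)^k|V_z|}.
\end{equation}
The right-hand side has mean at most $5k\delta/|V_z|$, which is smaller. Hence some $B$ satisfies \eqref{eq:gain}.

\section{Proof of Lemma~\ref{lem:poly}}
\label{app:poly}

The proof uses the random algebraic method~\cite{Bukh15}, and the dimension argument below is the one used in~\cite{Conlon,Bukh24}. We need in addition a lower bound for small sets $H$, and values of $t$ that are not powers of $q$. Put $\Delta=2(R^2+R+2)$ and $C=\Delta^{R+1}$. Implied constants depend only on $R$.

We use B\'ezout's inequality in the following form~\cite{Heintz}: over an algebraically closed field, the common zero set in affine space of $j$ polynomials of degree at most $\Delta$ has at most $\Delta^j$ irreducible components.

\textbf{Claim:} Let $g_1,\dots,g_d$ be independent uniform polynomials over $\F_q$ in $d$ variables, of total degree at most $\Delta$. Except with probability at most $d\Delta^dq^{-\Delta}$, they have at most $\Delta^d$ common zeros.

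To prove this, fix $g_1,\dots,g_j$ with $0\le j<d$, and consider a positive-dimensional component $Z$ of their zero set over the algebraic closure. Some coordinate takes infinitely many values on $Z$, so no nonzero polynomial in that coordinate alone vanishes on $Z$. The choices of $g_{j+1}$ that vanish on $Z$ thus form an $\F_q$-subspace of codimension at least $\Delta+1$. By a union bound, except with probability at most $\Delta^jq^{-\Delta}$, the polynomial $g_{j+1}$ vanishes identically on no such component. If this holds at every step, then the zero set of $g_1,\dots,g_j$ has dimension at most $d-j$ for each $j\le d$. For $j=d$ it is finite, and B\'ezout's inequality proves the claim.

\textbf{Construction:} For each item $v$, independently choose a uniform polynomial $f_v$ over $\F_q$ in $r+1$ variables, of total degree at most $\Delta$. Fix $T\subseteq\F_q$ with $|T|=\tau$. Index the $t$ tests by the points $y\in\F_q^r\times T$, and set
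\begin{equation}
Q_y=\{v\in[n]:f_v(y)=0\}.
\end{equation}
Then $N(H)$ counts the common zeros of $(f_v)_{v\in H}$ in $\F_q^r\times T$. We impose three kinds of condition.

\begin{itemize}
\item For each $H$ with $1\le h<r$, we require $|N(H)-\mu|\le\mu/2$, where $\mu=t/q^h\ge q$. Given $\Delta$ distinct points, a product of $\Delta-1$ affine forms can be made to vanish at all but any chosen one of them. The values of $f_v$ at these points are therefore independent and uniform. So $N(H)$ has the same $\Delta$th central moment as a binomial variable of mean $\mu$, namely $O(\mu^{\Delta/2})$. By Markov's inequality, the condition fails with probability $O(q^{-\Delta/2})$.

\item For each $H$ with $h=r$ and each $a\in T$, we require at most $\Delta^r$ common zeros in $\F_q^r\times\{a\}$. The restrictions of the $f_v$ to this slice are independent uniform polynomials in $r$ variables, so by the claim this fails with probability $O(q^{-\Delta})$. These conditions give $N(H)\le\Delta^r\tau=\Delta^rt/q^r$.

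\item For each $H$ with $h=r+1$, we require at most $\Delta^{r+1}$ common zeros in $\F_q^{r+1}$. By the claim, this also fails with probability $O(q^{-\Delta})$. These conditions give $N(H)\le C$ for all $h\ge r+1$.
\end{itemize}

There are $O(qn^{R+1})=O(q^{\Delta/2-1})$ conditions, so the expected number violated is $O(1/q)$. This is less than $1$ for $q\ge q_0$.

Finally, each condition involves at most $R+1$ polynomials, each ranging over $q^{O(1)}$ possibilities. Its failure probability, conditional on any of them, can therefore be computed by enumeration in time $q^{O(1)}$. We fix $f_1,f_2,\dots,f_n$ in turn so that the conditional expected number of violations never increases. The resulting design violates no condition.

\section{Sizes Known Only to Lie in an Interval}
\label{app:interval}

We prove Corollary~\ref{cor:matching}, using the equivalence in Section~\ref{sub:matching}. For a size list consisting of $m'$ copies of $a$ and one copy of $b$, \eqref{eq:lambda} gives $m'\le\e^{\lambda a}\le m'+1$. Hence
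\begin{equation}
(m'+1)\,\e^{\lambda b}=\Theta\big((m')^{1+b/a}\big).
\end{equation}
Fix an integer $\kappa>\max\{2,1/\epsilon\}$, and let $n$ be large.

For the upper bound, take $m'=m$. If $n<(m+1)b$, add dummy items to the population and omit them when running the tests. Every hypermatching in the corollary is admissible for this size list, so the design of Section~\ref{sub:ub:alg} identifies it with $O(m^{1+b/a})$ queries.

For the lower bound, take $m'+1=\lfloor m/(16b^2)\rfloor$. Every instance with this size list belongs to the class in the corollary, and $n\ge16b^2(m'+1)$. Theorem~\ref{thm:bounded}(ii) gives $\Omega(m^{1+b/a})$.

The statement on $s$-uniform hypermatchings is the case $a=b=s$ and $m=\lfloor n/s\rfloor$.

\end{document}
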